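# Smoothing of Value-at-Risk: Precision versus the Number of Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract**

Historical Value-at-Risk (V@R) has many local minima and is often smoothed before it is minimized. We determine how many local minima the best smoothing of a given precision must keep in the worst case. Consider long-only portfolios of $n$ assets, $N$ observations of returns bounded by 1 in absolute value, and $k=\lfloor\alpha N\rfloor$ tail observations, with $\alpha\le1/8$ fixed. For uniform precision $\delta$ the answer is $\exp\Theta(\delta^{-2}\ln n\ln k)$, provided that $\delta$ is small, $\delta^{-2}\ln k\le n^{1/3}$ and $\delta^{-2}\ln n\le k^{1/3}$. The lower bound holds for every continuous approximation, and the minima which it produces are far from optimal. The upper bound is attained by an infinitely differentiable function.

We also allow the approximation to move the tail probability from $\alpha$ up to a fixed $\beta>\alpha$. Under the same conditions the answer becomes $n^{\Theta(\delta^{-2})}$ if $\beta<2\alpha-\alpha^2/(1-2\alpha)$. If $\beta>2\alpha-\alpha^2$, it is bounded independently of $n$, $N$ and $\delta$.

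## 1 Introduction

Gaivoronski & Pflug (2005) observed that historical V@R looks like a regular function of the portfolio with many shallow local minima superimposed on it. They introduced a smoothed V@R (SV@R) to remove these minima, and noted that its parameter has to balance the precision of the approximation against the number of minima which remain. They did not quantify this balance. Other smoothing schemes, such as that of Pang & Leyffer (2004), face the same choice.

In this paper we find the best balance which any scheme can achieve on worst-case data. For bounded returns, long-only portfolios, small precision $\delta$ and sufficiently many assets and observations, the least number of local minima is $\exp\Theta(\delta^{-2}\ln n\ln k)$. Thus, even at a fixed small precision, no modification of SV@R can guarantee polynomially many local minima. We also show how the answer changes when the confidence level is approximated too.

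Earlier results do not address this quantity. V@R minimization is NP-hard (Benati & Rizzi 2007), and in complete markets a V@R constraint can create exponentially many local optima (Daníelsson, Jorgensen, de Vries & Yang 2008). Clarkson (1993) bounded the number of local minima on the $k$-th level of a simple hyperplane arrangement in $\mathbb R^d$ by $\binom{k+d-1}{d-1}$. These counts take no account of the depth of a minimum, which decides whether it survives smoothing.

The closest work concerns running times. Cheng et al. (2015) optimize Lipschitz functions of $N$ linear forms on the simplex by searching a net of size $n^{O(\delta^{-2}\ln N)}$, and prove hardness under the planted clique conjecture. Diakonikolas, Kane & Manurangsi (2020) learn halfspaces with a margin and outliers by randomly branching an online algorithm. In our notation they also obtain a lower bound $n^{\Omega(\delta^{-2})}$ on the running time, assuming randomized Gap-ETH. Our upper bound adapts their branching argument. Our main contribution is the matching lower bound for local minima, which is unconditional and contains the additional factor $\ln k$ in the exponent.

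Section 2 states the main theorem and reduces it to counting portfolios separated by barriers. Section 3 contains the upper bounds and section 4 the examples which match them. One technical construction is deferred to the Appendix.

## 2 Approximations of V@R and their local minima

Let $X=\{x\in\mathbb R^n:x\ge0,\ \sum_i x_i=1\}$, $n\ge2$, and let $\xi^1,\dots,\xi^N\in[-1,1]^n$ be the return observations. The loss of portfolio $x$ in observation $j$ is $f_j(x)=-x^T\xi^j$. Denote by $V_k(x)$ the $(k+1)$-th largest loss. For $k=\lfloor\alpha N\rfloor$ this is the objective of problem (11) of Gaivoronski & Pflug (2005). We work without their constraint on the mean return; Theorem 7 gives an example in which that constraint makes no difference.

For $k\le\ell<N$ and $\delta>0$, call a continuous function $g$ a *$(\delta,\ell)$-approximation* if
$$V_\ell(x)-\delta\le g(x)\le V_k(x)+\delta\qquad(x\in X).\tag{1}$$
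For $\ell=k$ this means $|g-V_k|\le\delta$. By Lemma 3 of Gaivoronski & Pflug (2005), SV@R with their cubic spline and parameter $\epsilon$ is an $(\epsilon,k)$-approximation. The case $\ell>k$ also covers all weighted averages of $V_k,\dots,V_\ell$.

For given data take the least number of local minima on $X$ of a $C^\infty$ $(\delta,\ell)$-approximation. Let $M=M(n,N,k,\ell,\delta)$ be the maximum of this number over all data. Put
$$r=\ell+1-k,\qquad R=\frac{\ell+1}{r},\qquad \beta_*(\alpha)=2\alpha-\frac{\alpha^2}{1-2\alpha}.$$
Our lower bounds use the size conditions
$$n,k\ge2,\qquad\delta^{-2}\ln k\le n^{1/3},\qquad\delta^{-2}\ln n\le k^{1/3}.\tag{2}$$
These force $n$ and $k$ to be large when $\delta$ is small.

**Theorem 1** *Fix $0<\alpha\le1/8$ and $\alpha<\beta<\beta_*(\alpha)$. There are $c,\delta_0>0$, depending only on $\alpha$ and $\beta$, such that if $\delta\le\delta_0$, $k=\lfloor\alpha N\rfloor\le\ell\le\beta N$ and (2) holds, then*
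$$c\,\delta^{-2}\ln n\,\ln R\ \le\ \ln M\ \le\ \delta^{-2}\ln n\,\ln R .$$
*The lower bound remains valid if all continuous approximations are admitted.*

For $\ell=k$ we have $R=k+1$, while for $\ell=\lfloor\beta N\rfloor$ the ratio $R$ is bounded. The theorem is proved at the end of section 4.

Say that $x$ is *$\gamma$-linked* to $y$ if some path in $X$ joins them and $V_\ell<V_k(x)+\gamma$ along it. Call a sequence $x^1,\dots,x^m$ *$\gamma$-separated* if $V_k(x^1)\le\dots\le V_k(x^m)$ and no member is $\gamma$-linked to an earlier one. The next lemma expresses the principle of persistence simplification. Bauer, Lange & Wardetzky (2012) prove a version for discrete functions on closed manifolds.

**Lemma 2** *(i) Let $\gamma>2\delta$ and let $x^1,\dots,x^m$ be $\gamma$-separated. Let $U_i$ be the path component of $x^i$ in $\{V_\ell<V_k(x^i)+\gamma\}$. The sets $U_i$ are disjoint, and every $(\delta,\ell)$-approximation has a local minimum in each of them.*

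*(ii) Let $0<\gamma<2\delta$. If no $\gamma$-separated sequence has more than $m$ members, then some $C^\infty$ $(\delta,\ell)$-approximation has at most $m$ local minima.*

**Proof.** If $U_j$ meets $U_i$ and $j<i$, then $U_j\subseteq U_i$, so that $x^i$ is $\gamma$-linked to $x^j$. Hence the sets are disjoint. Each $U_i$ is open in $X$, and on its relative boundary
$$g\ge V_k(x^i)+\gamma-\delta>g(x^i).$$
The minimum of $g$ over the closure of $U_i$ is therefore attained in $U_i$. Part (ii) is proved in the Appendix. □

## 3 How many local minima can be removed

**Theorem 3** *For all $n\ge2$, $0\le k\le\ell<N$ and $\delta>0$,*
$$M\le(T+1)R^T,\qquad T=\left\lfloor\frac{\ln n}{2\delta^2}\right\rfloor .$$

**Proof.** Put $\nu=\sqrt{2\ln n/(T+1)}$ and choose $\gamma$ with $\nu<\gamma<2\delta$. Generate random portfolios $z^0,\dots,z^T$, starting from equal weights. At step $t$, order the observations by decreasing loss at $z^t$, breaking ties by index. Draw $j_t$ uniformly from the first $\ell+1$, and take $z^{t+1}_i$ proportional to $z_i^t\exp(\nu\xi_i^{j_t})$. The regret bound for exponential weights (Cesa-Bianchi & Lugosi 2006, Theorem 2.2, rescaled to $[-1,1]$) states that, for all $j_0,\dots,j_T$ and all $x\in X$,
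$$\frac1{T+1}\sum_{t=0}^T\big(f_{j_t}(z^t)-f_{j_t}(x)\big)\le\nu.\tag{3}$$

Fix $x$, and let $J$ consist of $N-k$ observations whose losses at $x$ are at most $V_k(x)$. Call $j_t$ *good* if it is among the first $r$ members of $J$ in the order at $z^t$. These members are among the first $k+r=\ell+1$ observations. Hence $j_0,\dots,j_{T-1}$ are all good with probability $R^{-T}$.

Suppose this happens, and apply (3) with a good $j_T$. For some $t$ we obtain $f_{j_t}(z^t)<V_k(x)+\gamma$. Thus at most $r-1$ members of $J$ have loss at least $V_k(x)+\gamma$ at $z^t$. By linearity, at most $k+r-1=\ell$ losses reach this level anywhere on the segment from $x$ to $z^t$. So $x$ is $\gamma$-linked to $z^t$.

Two members of a $\gamma$-separated sequence cannot be $\gamma$-linked to the same point, since joining the two paths would link the later member to the earlier. Taking expectations, the length $m$ of such a sequence satisfies $mR^{-T}\le T+1$. Now apply Lemma 2(ii). □

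The following bound shows that the range of $\beta$ in Theorem 1 is almost the largest possible. Its counting step is Corrádi's lemma (see Jukna 2011).

**Theorem 4** *Let $\delta>0$. If $\ell\ge2k$, then $M=1$. If $k\le\alpha N$ and $\ell\ge\lfloor\beta N\rfloor$, where $0<\alpha<1$ and $\beta>2\alpha-\alpha^2$, then $M\le1/(\beta-2\alpha+\alpha^2)$.*

**Proof.** Take a $\delta$-separated sequence of length $m$, and let $B_i$ index the $k$ largest losses at $x^i$. If $j<i$ and $|B_i\cup B_j|\le\ell$, then $V_\ell\le V_k(x^i)$ on the segment from $x^i$ to $x^j$, which is impossible. Hence $|B_i\cap B_j|\le2k-\ell-1$. For $\ell\ge2k$ this gives $m=1$. In general, the Cauchy–Schwarz inequality gives
$$\frac{(mk)^2}{N}\le\sum_{i,j}|B_i\cap B_j|\le mk+m(m-1)(2k-\ell-1).$$
Therefore $m(\ell+1-2k+k^2/N)\le r\le N$. The factor in parentheses is at least $N(\beta-2\alpha+\alpha^2)$. Lemma 2(ii) completes the proof. □

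## 4 Local minima which no smoothing removes

We represent the words of an error-correcting code by portfolios. The observations are chosen so that V@R rises along every path between two such portfolios.

### 4.1 Two auxiliary constructions

The first lemma is the source of the factor $\delta^{-2}\ln n$. It is an explicit relative of the result of Giannopoulos & Hartzoulaki (2002) that random sign polytopes contain large cubes. Diakonikolas et al. (2020) also use sums of random signs to gain the second power of $1/\delta$.

**Lemma 5** *Let $D,s\ge1$ and $m\le Ds$ be integers, and put $\rho=(3D)^{-1/2}$. Some set $Z\subseteq\{\pm1\}^m$ with $|Z|\le8D^22^s$ contains $[-\rho,\rho]^m$ in its convex hull.*

**Proof.** There is a list of at most $8D^2$ vectors in $\{\pm1\}^D$ such that a uniformly drawn member $v$ has unbiased, four-wise independent coordinates (Alon, Babai & Itai 1986). Then $\mathbb E(v^Ty)^2=\|y\|_2^2$ and $\mathbb E(v^Ty)^4\le3\|y\|_2^4$. Hölder's inequality gives $\mathbb E|v^Ty|\ge\|y\|_2/\sqrt3\ge\rho\|y\|_1$.

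Let $Z$ consist of all vectors $(\pm v,\dots,\pm v)$ with $s$ blocks and $v$ in the list. For $y=(y^1,\dots,y^s)$,
$$\max_{z\in Z}z^Ty=\max_v\sum_t|v^Ty^t|\ge\rho\|y\|_1 .$$
The right side is the support function of the cube. It remains to project on the first $m$ coordinates. □

The second lemma is a form of the standard expansion property of random parity checks (Sipser & Spielman 1996). Kaski (2006) uses such expansion to obtain energy barriers in discrete local search. A *check* is a $w$-tuple of places from $\{1,\dots,b\}$, with repetitions allowed. A set $A$ of places *breaks* a check if exactly one entry of the check lies in $A$.

**Lemma 6** *For every $0<\eta<1$ there are integers $L\ge1$ and $w\ge8$ with the following property. For every positive multiple $b$ of $2Lw$ there are $b/2$ checks, divided into groups of $L$, such that:*

1. *Every set of $b/w$ places breaks a check in at least a fraction $1-\eta$ of the groups.*
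2. *If $F$ is the field with $K$ elements, where $K\ge2$ is a power of two, there is a code $\mathcal C\subseteq F^b$ with $|\mathcal C|\ge K^{b/4}$. Each of its words sums to zero over each check, and different words differ in at least $b/w$ places.*

**Proof.** Choose $L$ and $w\ge8$ so that $2^{1/(2L)}$ and $(ew)^{1/w}$ are at most $(3/2)^{\eta/8}$. Draw all entries independently and uniformly. A fixed set of $b/w$ places breaks a check with probability $(1-1/w)^{w-1}>1/3$. So it violates assertion 1 with probability at most $2^{b/(2L)}(2/3)^{\eta b/2}$. There are at most $(ew)^{b/w}$ such sets, and the total probability is at most $(2/3)^{\eta b/4}<1$.

At least $K^{b/2}$ words satisfy the checks. At most $(ewK)^{b/w}\le K^{b/4}$ words differ from a given word in fewer than $b/w$ places. Greedy selection gives $\mathcal C$. □

In both examples below we take $s=\lfloor\frac14\log_2n\rfloor$. If fewer than $n$ assets are used, we fill up with copies of an asset constructed from $Z$, which does not affect the arguments. Since weights sum to one, every affine function on $X$ with values in $[-1,1]$ is the loss function of an admissible observation.

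### 4.2 Exact or nearly exact confidence level

**Theorem 7** *There are absolute constants $c,\delta_0,\eta_0>0$ with the following property. Suppose that $\delta\le\delta_0$, $N\ge8k$, $r\le\eta_0k$ and (2) holds. Then there are data for which every $(\delta,\ell)$-approximation has at least $\exp(c\,\delta^{-2}\ln n\ln R)$ local minima $x$ satisfying*
$$V_k(x)\ge\min_XV_k+\tfrac12 .$$
*All assets in these data have the same mean return.*

The case $\ell=k$ is included once $\delta_0$ is small enough. Because the means are equal, any feasible constraint on the mean return is redundant, and V@R measured relative to the mean differs from $V_k$ by a constant.

**Proof.**

*1. Parameters.* Take $L,w$ from Lemma 6 with $\eta=1/2$, and put
$$D=\left\lfloor\frac{\delta^{-2}}{4000w^2}\right\rfloor,\qquad\rho=(3D)^{-1/2},\qquad\theta=\frac1{4w},\qquad\gamma=\frac{\rho\theta}{4}.$$
Then $2\delta<\gamma\le1/4$. Let $b$ be the largest multiple of $2Lw$ not exceeding $Ds$. For small $\delta_0$, $b$ is of order $\delta^{-2}\ln n$, and $b\le k^{1/3}$ by (2). Hence
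$$\frac{k}{4Lr+b}\ge\frac{(k/r)^{2/3}}{8L}\ge2^w(k/r)^{1/2}$$
if $\eta_0\le1/2$ is small enough.

Let $K$ be the largest power of two with $(4Lr+b)K^w\le k$. Then $K\ge2$ and $K\ge(k/r)^{1/(2w)}\ge R^{1/(4w)}$. The code $\mathcal C$ of Lemma 6 therefore has the required size. We shall construct a $\gamma$-separated sequence indexed by $\mathcal C$.

*2. Ordinary assets.* Put $d=\lceil16\ln K\rceil$. Choose vectors $v^a\in\{\pm1\}^d$, $a\in F$, whose pairwise inner products are at most $d/2$. Random vectors will do, because each pair fails with probability at most $e^{-d/8}\le K^{-2}$.

Take $Z\subseteq\{\pm1\}^b$ from Lemma 5. The ordinary assets are the pairs $(p,z)$ with $1\le p\le d$ and $z\in Z$. By (2) their number is at most $8dD^22^s\le n^{11/12}<n-1$. For a portfolio $y$ of ordinary assets define
$$u_{i,a}(y)=\rho^{-1}\sum_{p,z}y_{p,z}\,v^a_p\,z_i,\qquad1\le i\le b,\ a\in F.$$
Observe that $|\rho u_{i,a}|\le1$.

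For $\sigma\in\mathcal C$, let $y^\sigma$ give weight $1/d$ to each $p$, and distribute this weight over $Z$ with mean vector $\rho(v_p^{\sigma_1},\dots,v_p^{\sigma_b})$. Lemma 5 makes this possible. Then
$$u_{i,\sigma_i}(y^\sigma)=1,\qquad u_{i,a}(y^\sigma)\le\tfrac12\quad(a\ne\sigma_i).\tag{4}$$

*3. Observations.* For each check $(i_1,\dots,i_w)$, introduce observations whose losses are $\rho/2$ times the following functions:

- (I) $1-u_{i_t,a}$, for each $t$ and each $a\in F$;
- (II) $\frac12(u_{i_t,a}+u_{i_t,a'})-\frac34$, for each $t$ and each ordered pair $a\ne a'$;
- (III) $\frac1w\sum_tu_{i_t,a_t}-1+2\theta$, for each $(a_1,\dots,a_w)$ with nonzero sum.

These losses lie in $[-1,1]$. Repeat each observation $\mu=\lceil4Lr/b\rceil$ times. There are at most $wK^2+K^w\le2K^w$ functions per check, so we have used at most $\mu bK^w\le k$ observations. Add $k-\mu(b/2)w(K-1)$ observations with constant loss $2\gamma$.

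By (4), at $y^\sigma$ the functions (II) and (III) are nonpositive, and exactly $K-1$ functions (I) are positive for each check and each $t$. Thus exactly $k$ losses are positive at $y^\sigma$.

*4. Barriers.* Let $y$ be arbitrary. Choose sets $S_i\subseteq F$ such that $u_{i,a}(y)\ge1-\theta$ for $a\in S_i$ and $u_{i,a}(y)\le1-\theta$ for $a\notin S_i$. Function (I) is at least $\theta$ if its label is outside $S_{i_t}$. Functions (II) and (III) are at least $\theta$ if all their labels lie in the corresponding sets.

For each check and each $t$, the number of functions (I) and (II) which reach $\theta$ is therefore at least
$$K-|S_{i_t}|+|S_{i_t}|(|S_{i_t}|-1)=K-1+(|S_{i_t}|-1)^2.\tag{5}$$
Since $\rho\theta/2=2\gamma$, *every* $y$ has at least $k$ losses of size at least $2\gamma$.

Fix $\sigma\in\mathcal C$, and let $h(y)$ be the $(b/w)$-th smallest of the numbers $u_{i,\sigma_i}(y)$. This continuous function equals 1 at $y^\sigma$ and is at most $1/2$ at every other $y^{\sigma'}$. Any path between them contains a point with $h=1-\theta$. At that point there is a set $A$ of exactly $b/w$ places for which the sets $S_i$ can be chosen with $\sigma_i\notin S_i$ on $A$ and $\sigma_i\in S_i$ outside $A$.

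The set $A$ breaks at least $b/(4L)$ checks. Consider one of them. If some $|S_{i_t}|\ne1$, then (5) supplies an additional function reaching $\theta$. Otherwise the $w$ labels differ from those of $\sigma$ in exactly one entry. Their sum is then nonzero, and (III) supplies an additional function. Altogether, at least $k+\mu b/(4L)\ge k+r=\ell+1$ losses reach $2\gamma$ at this point.

*5. The optimal asset.* Add a set $B$ of $r$ observations in which all ordinary assets have loss zero. Add one special asset, with loss 1 in $B$ and loss $-1/2$ in all other observations. Its value of $V_k$ is $-1/2$, and its total loss is $-(N-3r)/2$.

At least $N-2k-r$ observations remain unspecified. The total loss of an ordinary asset so far lies in $[-k,2k]$. Since $N\ge8k$, we can give it losses in $[-1,0]$ in the remaining observations so that its total is also $-(N-3r)/2$. All means are now equal, and $V_k(y^\sigma)=0$.

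Consider a portfolio with weight $x_0\le\gamma$ in the special asset and the rest invested in $y$. A loss which is at least $2\gamma$ at $y$ becomes at least $2\gamma(1-x_0)-x_0/2\ge\gamma$. The $r$ losses in $B$ equal $x_0$. By step 4, $V_\ell\ge0$ whenever $x_0\le\gamma$, and $V_\ell\ge\gamma$ when $x_0=\gamma$.

Hence a path from $y^\sigma$ with $V_\ell<\gamma$ stays in the region $x_0<\gamma$. By step 4 again, it cannot reach another $y^{\sigma'}$. The portfolios $y^\sigma$ are thus $\gamma$-separated, and $V_k\ge0$ on all the components in Lemma 2(i). That lemma gives the assertion. □

### 4.3 Substantial tolerance in the confidence level

The preceding barrier adds only a small proportion of large losses. To approach the limit of Theorem 4 we must almost double their number. One difficulty is that the portfolios of Lemma 5 also produce combinations of codewords with negative coefficients. The next lemma handles arbitrary real coefficients.

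**Lemma 8** *Let $0<\alpha\le1/8$ be rational, $Q\ge2$ and $\eta>0$. There are $0<\tau\le1$ and a finite list of vectors in $[-1,1]^Q$ such that a uniformly drawn member $a$ satisfies:*

1. *$\mathbb P\{a_q>0\}=\alpha$ for every $q$.*
2. *$\mathbb P\{\lambda^Ta\ge\tau\}\ge\beta_*(\alpha)-\eta$ for every $\lambda\in\mathbb R^Q$ which has two coordinates at least $1/(2Q)$.*

**Proof.** Put $\pi=\alpha/(1-2\alpha)$, take an integer $H\ge Q^2/\eta$, and let $2\tau=(2Q)^{-H-1}$. Define $a_q=\varepsilon_q\zeta_q(2Q)^{-U_q}$ from independent variables as follows:

- $\varepsilon_q$ is 1 with probability $\pi$ and 0 otherwise;
- $\zeta_q$ is $-1$ with probability $2\alpha$ and 1 otherwise;
- $U_q$ is uniform on $\{1,\dots,H\}$.

All probabilities are rational, so this distribution is uniform on a finite list. Assertion 1 is immediate.

Suppose that $\lambda_1,\lambda_2\ge1/(2Q)$. Call the term $\lambda_qa_q$ of largest absolute value the *leading* term, breaking ties by index. Its index does not depend on the signs $\zeta_q$. Let $E$ be the event that $|\lambda_qa_q|\ge2\tau$ for some $q>2$.

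Given $E$, the leading term is at least $2\tau$ with probability at least $2\alpha$, because each of its two signs has at least this probability. Given the complement of $E$, with probability $2\pi-\pi^2$ one of $\varepsilon_1,\varepsilon_2$ equals 1. The leading term is then one of the first two, and it is at least $2\tau$ with probability $1-2\alpha$. Since
$$(2\pi-\pi^2)(1-2\alpha)=\beta_*(\alpha)\le2\alpha,$$
the leading term is at least $2\tau$ with overall probability at least $\beta_*(\alpha)$.

For two nonzero coefficients, the ratio of the numbers $|\lambda_q|(2Q)^{-U_q}$ lies strictly between $1/(2Q)$ and $2Q$ with probability at most $2/H$. Except with probability $Q^2/H\le\eta$, no pair is this close. In that case the absolute values of the other terms add up to at most half that of the leading term. This proves assertion 2. □

**Theorem 9** *Fix $\alpha,\beta$ as in Theorem 1. There are $c,\delta_0>0$ such that, if $\delta\le\delta_0$, $k=\lfloor\alpha N\rfloor\le\ell\le\beta N$ and (2) holds, then for some data every $(\delta,\ell)$-approximation has at least $n^{c/\delta^2}$ local minima.*

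**Proof.**

*1. Parameters.* Choose a rational $0<\alpha'\le\alpha$ and $0<\eta<1$ with
$$(1-\eta)^2(\beta_*(\alpha')-\eta)>\beta.\tag{6}$$
Take $L,w$ from Lemma 6. Let $\Omega$ be the multiplicative group of $L\times w$ sign matrices in which every row has product 1, and put $Q=|\Omega|$. Apply Lemma 8 with $\alpha'$, $Q$ and $\eta$, indexing coordinates by $\Omega$. Put
$$D=\left\lfloor\frac{\tau^2}{13Q^2\delta^2}\right\rfloor,\qquad\rho=(3D)^{-1/2},\qquad\gamma=\frac{\rho\tau}{Q}>2\delta .$$
Let $b$ be the largest multiple of $2Lw$ with $bQ\le Ds$. It is of order $\delta^{-2}\ln n$.

Use the binary code $\mathcal C$ of Lemma 6, written with signs. For a group $\Gamma$ of checks, denote by $i(l,t)$ the $t$-th entry of its $l$-th check. A codeword $\sigma$ determines the matrix $\sigma^\Gamma=(\sigma_{i(l,t)})\in\Omega$.

*2. Local coordinates.* We use moment coordinates in the manner of Sherali & Adams (1990). The $Q$ characters of $\Omega$ include the constant 1 and the entry maps $\omega\mapsto\omega_{lt}$. These are all distinct because $w\ge3$.

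Introduce variables $u_1,\dots,u_b$. For each $\Gamma$, put $u_{\Gamma,1}=1$, and put $u_{\Gamma,\chi}=u_{i(l,t)}$ when $\chi$ is the entry map $(l,t)$. For every other character let $u_{\Gamma,\chi}$ be a new variable. There are $m\le bQ$ variables in all. Define
$$\lambda_\Gamma(\omega)=\frac1Q\sum_\chi u_{\Gamma,\chi}\,\chi(\omega).$$
Orthogonality of characters gives
$$\sum_\omega\lambda_\Gamma(\omega)=1,\qquad\sum_\omega\lambda_\Gamma(\omega)\,\omega_{lt}=u_{i(l,t)}.\tag{7}$$

*3. Assets and observations.* The assets are the members of $Z\subseteq\{\pm1\}^m$ from Lemma 5; by (2) there are at most $n$ of them. Put $u(x)=\rho^{-1}\sum_zx_zz$. For each $\sigma\in\mathcal C$ there is a portfolio $x^\sigma$ with $u_i=\sigma_i$ and $u_{\Gamma,\chi}=\chi(\sigma^\Gamma)$. At this portfolio $\lambda_\Gamma$ is the indicator of $\sigma^\Gamma$.

For each $\Gamma$ and each vector $a$ in the list of Lemma 8, introduce an observation with loss $\rho\lambda_\Gamma^Ta/Q$. It lies in $[-1,1]$, since $|\rho\lambda_\Gamma(\omega)|\le1$. Repeat all these observations equally often, as many times as $N$ permits, and give the remaining observations loss zero. Only $O(b)=O(N^{1/3})$ remain, which is at most $\eta N$ for small $\delta_0$. At $x^\sigma$ at most $\alpha'N$ losses are positive, so $V_k(x^\sigma)\le0$.

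*4. Barriers.* The $(b/w)$-th smallest of the numbers $\sigma_iu_i(x)$ equals 1 at $x^\sigma$ and $-1$ at any other $x^{\sigma'}$. On every path between them it vanishes somewhere. At that point there is a set $A$ of $b/w$ places with $\sigma_iu_i\le0$ on $A$ and $\sigma_iu_i\ge0$ outside $A$.

Suppose that $A$ breaks a check of $\Gamma$. We claim that $\lambda_\Gamma$ has two coordinates at least $1/(2Q)$. Otherwise there is $\omega^*\in\Omega$ such that all other coordinates are below $1/(2Q)$. By (7), for all $l,t$,
$$\omega^*_{lt}\,u_{i(l,t)}=1-2\sum_{\omega:\ \omega_{lt}\ne\omega^*_{lt}}\lambda_\Gamma(\omega)>0 .$$
Hence $\omega^*$ differs from $\sigma^\Gamma$ exactly at the entries whose places lie in $A$. The row of the broken check then has product $-1$, contradicting $\omega^*\in\Omega$.

The claim applies to at least a fraction $1-\eta$ of the groups. By Lemma 8 and (6), more than $\beta N\ge\ell$ losses are at least $\gamma$ at the point under consideration. Thus $V_\ell\ge\gamma$ there. The portfolios $x^\sigma$, ordered by $V_k$, form a $\gamma$-separated sequence of length at least $2^{b/4}$. Lemma 2(i) completes the proof. □

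**Proof of Theorem 1.** For small $\delta_0$, condition (2) makes $N$ large. Then $\ell+1\le2k$, so $R\ge2$. Theorem 3 gives $M\le(2R)^T\le R^{2T}$, which is the upper bound. If $r\le\eta_0k$, the lower bound is Theorem 7. Otherwise $R<1+1/\eta_0$, and it follows from Theorem 9. □

## 5 Summary

For bounded returns, long-only portfolios, fixed $\alpha\le1/8$, small $\delta$ and the size conditions (2), the worst-case number of local minima which survive the best $\delta$-accurate smoothing is $\exp\Theta(\delta^{-2}\ln n\ln k)$. The lower bound applies to SV@R and to any continuous replacement for it.

Tolerance in the confidence level replaces $\ln k$ by $\ln R$, and the other two factors persist over almost the whole possible range. For 95% V@R, the count remains $n^{\Theta(\delta^{-2})}$ when the approximation may go down to any fixed lower confidence level above 90.28%. It is bounded when the approximation may go below 90.25%. We have not determined its order in the window $\beta_*(\alpha)\le\beta\le2\alpha-\alpha^2$, whose width is $2\alpha^3/(1-2\alpha)$.

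These are asymptotic worst-case results with unoptimized constants. They do not conflict with the good performance reported for SV@R on small sets of market data. The upper bounds assert the existence of an approximation. We do not claim that it is cheap to evaluate, and it may have many stationary points which are not minima.

## 6 Appendix: construction of the smooth approximation

Here we prove Lemma 2(ii).

*1. Choice of the minima.* Let $x^1$ minimize $V_k$. Given $x^1,\dots,x^i$, the portfolios which are not $\gamma$-linked to any of them form a compact set, because being linked to a given point is an open condition. If this set is nonempty, let $x^{i+1}$ minimize $V_k$ on it. The resulting sequence is $\gamma$-separated, so the process stops with a set $P$ of at most $m$ points.

Put $g_-=V_\ell-\delta$, $g_+=V_k+\delta$ and $\kappa=2\delta-\gamma>0$. Every $x$ is joined to $P$ by a path on which $g_-<g_+(x)-\kappa$.

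*2. Passage to a cube.* The partial sums $y_i=x_1+\dots+x_i$ identify $X$ with
$$O=\{0\le y_1\le\dots\le y_{n-1}\le1\}.$$
Extend $g_\pm$ to $[0,1]^{n-1}$ by sorting the coordinates, and add to $P$ all permuted copies of its points. The path property is preserved.

Choose a grid of mesh $1/H$ so fine that $g_\pm$ change by at most $\kappa/4$ over distance $2/H$ in the maximum norm. Round the points of $P$ down to the grid and call the results *roots*. They form at most $m$ orbits under permutations of coordinates.

*3. Values on the grid.* For a vertex $v$, let $W(v)$ be the minimum, over grid paths from $v$ to a root, of the largest value of $g_-$ at a vertex of the path. Let $E(v)$ be the least number of edges in a minimizing path. A continuous path can be followed within distance $2/H$ by a grid path, so
$$g_-(v)\le W(v)\le g_+(v)-3\kappa/4 .$$
If $v$ is not a root, the next vertex on a shortest minimizing path has a lexicographically smaller pair $(W,E)$. Both $W$ and $E$ are constant on orbits.

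Choose values $G(v)\in[W(v)+\kappa/4,\ W(v)+\kappa/2]$ which are constant on orbits, different on different orbits, and respect this lexicographic order. Every vertex other than a root now has a neighbor with a smaller value. Neighbors always have different values, since their coordinate sums differ.

*4. Interpolation.* Extend $G$ to each cell as a function which is affine in each coordinate separately. On a cell its values are averages of the vertex values, so $g_-\le G\le g_+$ everywhere.

Suppose that $G$ has a local minimum in the relative interior of a face of positive dimension. On this face $G$ is a harmonic polynomial, so it is constant there. This contradicts the distinctness of neighboring values. Hence every local minimum of $G$ is a vertex, and therefore a root.

*5. Smoothness.* Let $\psi$ be an increasing $C^\infty$ homeomorphism of $[0,1]$ which fixes the grid values and has all derivatives equal to zero at them. Put
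$$g(y)=G(\psi(y_1),\dots,\psi(y_{n-1})).$$
The function $G$ is a linear combination of products of one-dimensional hat functions, and each hat function composed with $\psi$ is $C^\infty$. So $g$ is $C^\infty$. The change of variables preserves each cell and is a homeomorphism. Hence $g$ satisfies (1), and its local minima on the cube are roots.

Finally, $g$ is symmetric and sorting is continuous, so a local minimum of $g$ on $O$ is a local minimum on the cube. Each orbit meets $O$ exactly once. Thus $g$ has at most $m$ local minima on $X$. □
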